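# A Short Proof of the Rate–Exponent Tradeoff Under Memoryless Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A node observes i.i.d. data and quantizes each log-likelihood ratio separately, subject to a bound on the average entropy of its messages under the null hypothesis. İnan, Kayaalp, Sayed and Telatar showed that the best type-II error exponent with vanishing type-I error is the concave envelope of a single-letter function. We give a short, elementary proof of their theorem. The only condition on the two distributions is that the null is absolutely continuous with respect to the alternative. The converse rests on one telescoping identity, which turns a test into a list of scalar quantizers within the same entropy budget. Relative entropy is never used.**

## I. INTRODUCTION

A sensor that watches for a rare danger spends most of its time reporting that nothing is wrong. These routine reports should be cheap, and a small device may have to form each one from its latest sample alone. It is then natural to ask how fast the probability of missing the danger can decay on a given communication budget.

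In information theory, testing under rate constraints goes back to Ahlswede and Csiszár [1], who compress long blocks of data. Constraints on the expected message length are treated in [2]. The decentralized detection literature works instead with scalar quantizers. Tsitsiklis [3] studied the error exponents of many sensors with a fixed message alphabet, and Tay, Tsitsiklis and Win [4] studied sensors that may stay silent to save resources.

İnan, Kayaalp, Sayed and Telatar combined scalar quantization with an entropy constraint and determined the optimal exponent [5, Theorem 1], [6, Theorem 1]. Their objective function has the Donsker–Varadhan form [7]. The classical way to reach such an expression in a converse has four steps: bound the errors by a binary relative entropy, apply the data processing inequality, split the relative entropy of the messages into single-letter terms, and rewrite each term by the Donsker–Varadhan formula.

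This note proves their theorem in full without that passage through relative entropy. (i) We replace the four steps by one identity. Averaging the test backward in time produces scalar quantizers whose objective values telescope. (ii) We reduce the rest to rounding weights down and repeating a sorted list of quantizers. No Carathéodory theorem, continuity in the rate, or moment condition is needed. The only outside facts are the inequalities of Markov and Chebyshev, and that a function of a discrete random variable has no more entropy than the variable itself.

Time sharing and the error bounds in (ii) are standard. The backward recursion in (i) is familiar from dynamic programming for exponential moments [8]. Its exponential is a Doob martingale, a device that Koning and van Meer [9] use to turn fixed-sample tests into sequential ones. The observation made here is that each step of the recursion is itself a quantizer of no greater entropy, which gives the converse at once. We have not had access to the appendices containing the proof of [5], [6], so our comparison is with the classical argument above and not with that text.

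*Notation:* Logarithms are natural. Subscripts $P$ and $Q$ indicate the hypothesis under which an expectation, variance or entropy is computed. We write $S^t=(S_1,\dots,S_t)$, and $S^0$ is the empty string. Suprema and limits may equal $+\infty$.

## II. PROBLEM FORMULATION

The observations $X_1,X_2,\dots$ are i.i.d. with law $P$ under $\mathcal H_0$ and law $Q$ under $\mathcal H_1$, where $P\ll Q$. Let

$$L_t:=\log\frac{dP}{dQ}(X_t)\in[-\infty,\infty),$$

and let $L$ denote a generic copy of $L_t$. A *quantizer* is a measurable function $f:[-\infty,\infty)\to\mathbb R$ with finite range.

At time $t$ the node sends the score $S_t=f_t(L_t)$, where $f_t$ is a quantizer. The center accepts $\mathcal H_0$ when $\bar S_t:=\frac1t\sum_{\tau=1}^tS_\tau$ is at least a threshold $\eta_t$. Its error probabilities are

$$\alpha_t:=P(\bar S_t<\eta_t),\qquad \beta_t:=Q(\bar S_t\ge\eta_t).$$

To each quantizer we attach a cost and a value,

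$$H(f):=H_P(f(L)),\qquad J(f):=E_P[f(L)]-\log E_Q[e^{f(L)}].$$

Both are finite, both vanish for $f\equiv0$, and neither changes when a constant is added to $f$.

**Remark 1.** Quantizers in [5] are written as functions on $\mathbb R$. If $Q\ll P$, the extra point $-\infty$ plays no role. Otherwise $Q(L=-\infty)>0$, and a score must be assigned to that point for $\beta_t$ to be defined. This score costs nothing, since $P(L=-\infty)=0$.

## III. THE TRADEOFF UNDER MEMORYLESS QUANTIZATION

Fix a rate $R\ge0$.

**Definition 1** ([5])**.** The pair $(R,\theta)$ is *achievable* if some quantizers $\{f_t\}$ and thresholds $\{\eta_t\}$ satisfy

- (a) $\frac1t\sum_{\tau=1}^tH(f_\tau)\le R$ for every $t$;
- (b) $\alpha_t\to0$;
- (c) $\liminf_{t\to\infty}\frac1t\log\frac1{\beta_t}\ge\theta$.

Let $\theta^*(R)$ be the supremum of all $\theta$ for which $(R,\theta)$ is achievable. Let $\mathcal F_t(R)$ be the set of lists of $t$ quantizers with average cost at most $R$, and put

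$$\theta_t(R):=\sup_{(f_1,\dots,f_t)\in\mathcal F_t(R)}\frac1t\sum_{\tau=1}^t\Big(E_P[S_\tau]-\log E_P[e^{S_\tau-L_\tau}]\Big).\tag{1}$$

The upper concave envelope $\breve\theta_1$ is the least concave majorant of $\theta_1$ on $[0,\infty)$. That is, $\breve\theta_1(R)$ is the supremum of $\sum_j\lambda_j\theta_1(R_j)$ over finite convex combinations $R=\sum_j\lambda_jR_j$ with $R_j\ge0$.

**Theorem 1** (İnan, Kayaalp, Sayed and Telatar [5])**.** *For i.i.d. observations with $P\ll Q$ and every $R\ge0$,*

- *(i)* $\lim_{t\to\infty}\theta_t(R)=\breve\theta_1(R)$;
- *(ii)* $\theta^*(R)=\lim_{t\to\infty}\theta_t(R)=\breve\theta_1(R)$.

Thus time sharing among finitely many quantizers comes arbitrarily close to the best exponent. We prove (i) in Section III-A and the two inequalities of (ii) in Sections III-B and III-C.

### A. The limit of $\theta_t(R)$

We first express both sides of (i) through $J$. A change of measure gives

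$$E_Q[e^{f(L)}]=E_P[e^{f(L)-L}]+e^{f(-\infty)}\,Q(L=-\infty).$$

Hence $J(f_\tau)$ is at most the $\tau$th summand of (1), and tends to it as $f_\tau(-\infty)\to-\infty$. Changing $f_\tau(-\infty)$ affects neither that summand nor $H(f_\tau)$. Therefore

$$\theta_t(R)=\sup_{(g_1,\dots,g_t)\in\mathcal F_t(R)}\frac1t\sum_{\tau=1}^tJ(g_\tau).\tag{2}$$

Rates $R_j\ge H(g_j)$ with $\sum_j\lambda_jR_j=R$ exist exactly when $\sum_j\lambda_jH(g_j)\le R$. So the case $t=1$ of (2) gives

$$\breve\theta_1(R)=\sup\Big\{\sum_j\lambda_jJ(g_j):\ \sum_j\lambda_jH(g_j)\le R\Big\},\tag{3}$$

where the supremum is over finitely many quantizers $g_j$ and weights $\lambda_j\ge0$ summing to one.

*Proof of (i):* Equal weights in (3) show that $\theta_t(R)\le\breve\theta_1(R)$. Conversely, given a feasible mixture in (3), take $\lfloor t\lambda_j\rfloor$ copies of each $g_j$ and pad with zero quantizers to length $t$. This list lies in $\mathcal F_t(R)$, and its average value tends to $\sum_j\lambda_jJ(g_j)$. Hence $\liminf_t\theta_t(R)\ge\breve\theta_1(R)$. ∎

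### B. Achievability

*Proof that $\theta^*(R)\ge\breve\theta_1(R)$:* Take $(g_1,\dots,g_n)\in\mathcal F_n(R)$, sorted by nondecreasing cost. Add constants so that $E_Q[e^{g_j(L)}]=1$, which makes $J(g_j)=E_P[g_j(L)]$. Let $f_1,f_2,\dots$ run through this list cyclically. By the sorting, every initial part of a cycle has average cost at most $R$, so (a) holds for every $t$.

Fix $\epsilon>0$ and use the threshold of [5], namely $\eta_t=E_P[\bar S_t]-\epsilon$. The inequalities of Chebyshev and Markov give

$$\alpha_t\le\frac{\operatorname{Var}_P(\bar S_t)}{\epsilon^2}=O(1/t),\qquad \beta_t\le e^{-t\eta_t}E_Q[e^{t\bar S_t}]=e^{-t\eta_t},\tag{4}$$

because the scores are independent, uniformly bounded and normalized. Since $\eta_t\to\frac1n\sum_jJ(g_j)-\epsilon$, this limit is an achievable exponent. Taking the supremum over $\epsilon$ and the list yields $\theta^*(R)\ge\theta_n(R)$. Now let $n\to\infty$. ∎

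### C. Converse

The next lemma says that no joint score of $t$ messages is worth more than the best $t$ scalar quantizers on the same budget.

**Lemma 1.** *If $(f_1,\dots,f_t)\in\mathcal F_t(R)$, then every real function $F$ of the messages satisfies*

$$E_P[F(S^t)]-\log E_Q[e^{F(S^t)}]\le t\,\theta_t(R).$$

*Proof:* Put $V_t:=F$. For $\tau=t,\dots,1$ and each of the finitely many strings $s$ of outputs of $f_1,\dots,f_{\tau-1}$, define

$$g_{\tau,s}(\ell):=V_\tau\big(s,f_\tau(\ell)\big),\qquad V_{\tau-1}(s):=\log E_Q[e^{g_{\tau,s}(L)}].\tag{5}$$

Each $g_{\tau,s}$ is a function of $f_\tau$, so it is a quantizer with $H(g_{\tau,s})\le H(f_\tau)$. By definition, its value is

$$J(g_{\tau,s})=E_P[V_\tau(s,S_\tau)]-V_{\tau-1}(s).\tag{6}$$

Under both hypotheses, $L_\tau$ is independent of $S^{\tau-1}$. Under $Q$, this shows that $E_Q[e^{V_\tau(S^\tau)}]$ does not depend on $\tau$, so $V_0=\log E_Q[e^{F(S^t)}]$. Under $P$, it shows that the average of (6) over the law of $S^{\tau-1}$ is $E_P[V_\tau(S^\tau)]-E_P[V_{\tau-1}(S^{\tau-1})]$. These differences telescope:

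$$E_P[F(S^t)]-\log E_Q[e^{F(S^t)}]=\sum_{\tau=1}^t\sum_sP(S^{\tau-1}=s)\,J(g_{\tau,s}).\tag{7}$$

For each $\tau$, let $g_\tau$ be a quantizer of largest value among the $g_{\tau,s}$. Then $(g_1,\dots,g_t)\in\mathcal F_t(R)$, and (7) is at most $\sum_\tau J(g_\tau)\le t\,\theta_t(R)$. ∎

*Proof that $\theta^*(R)\le\breve\theta_1(R)$:* Let $\theta<\theta^*(R)$. Some scheme satisfies (a) and (b) and has $\beta_t\le e^{-t\theta}$ for all large $t$. Apply Lemma 1 to its own test, with $F=t\theta\,\mathbf 1\{\bar S_t\ge\eta_t\}$. For large $t$,

$$t\,\theta_t(R)\ \ge\ t\theta(1-\alpha_t)-\log\big(1+e^{t\theta}\beta_t\big)\ \ge\ t\theta(1-\alpha_t)-\log2.\tag{8}$$

Dividing by $t$ and using (i) gives $\breve\theta_1(R)\ge\theta$. This completes the proof of Theorem 1. ∎

**Remark 2.** Every quantity in (5)–(7) is finite, even when some messages have probability zero. The cases $R=0$, $\beta_t=0$, $E_P[L]=\infty$ and $\breve\theta_1(R)=\infty$ need no separate treatment.

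## IV. MULTIPLE-NODE CASE

The same argument recovers the network formula of [5, Section VI]. There are now $m$ nodes, and node $i$ must satisfy (a) with rate $R_i$. The center compares $\bar S_t=\frac1t\sum_{\tau\le t}\sum_{i\le m}S^{(i)}_\tau$ with a threshold. A superscript $(i)$ marks the quantities of node $i$.

**Corollary 1.** *Suppose that, under both hypotheses, the observations are i.i.d. in time and independent across nodes, and that $P^{(i)}\ll Q^{(i)}$ for each $i$. Then the optimal exponent is*

$$\theta^*(R_1,\dots,R_m)=\sum_{i=1}^m\breve\theta_1^{(i)}(R_i).$$

*Proof:* Let each node cycle through its own sorted and normalized list of length $n$. Then (4) still holds, so the optimal exponent is at least $\sum_i\theta_n^{(i)}(R_i)$ for every $n$.

For the converse, apply the recursion (5) to the $mt$ independent messages in any order, using at each step the laws of the node concerned. Each quantizer is replaced by one of no greater cost at the same node. Hence Lemma 1 and (8) hold with $\sum_i\theta_t^{(i)}(R_i)$ in place of $\theta_t(R)$. By Theorem 1(i), both bounds tend to the stated sum. ∎

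## V. CONCLUSION AND DISCUSSION

We have derived the theorem of İnan, Kayaalp, Sayed and Telatar from a cyclic schedule and the identity (7). The schedule turns any list of quantizers into a test, and the identity turns any test back into a list of quantizers.

The identity also shows that a certain kind of memory does not help. Call a single-node scheme *adaptive* if its quantizer may depend on its earlier messages, so that $S_\tau=f_{\tau,S^{\tau-1}}(L_\tau)$, and if the decision at time $t$ may be any function of $S^t$.

**Corollary 2.** *Let the observations be i.i.d. with $P\ll Q$. Among adaptive schemes with $H_P(S^t)\le tR$ for every $t$ and vanishing type-I error, the optimal type-II error exponent is still $\breve\theta_1(R)$.*

*Proof:* For memoryless schemes the constraint is (a), so only the converse is needed. Put $f_{\tau,s}$ in place of $f_\tau$ in (5), with $s$ ranging over the finitely many possible histories. Since $L_\tau$ remains independent of $S^{\tau-1}$, the identity (7) still holds. The weights $\lambda_{\tau,s}:=P(S^{\tau-1}=s)/t$ sum to one, and the chain rule for entropy gives

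$$\sum_{\tau,s}\lambda_{\tau,s}H(g_{\tau,s})\le\sum_{\tau,s}\lambda_{\tau,s}H(f_{\tau,s})=\frac1tH_P(S^t)\le R.$$

By (3), the right side of (7) is at most $t\,\breve\theta_1(R)$. Take $F$ to be $t\theta$ times the indicator of accepting $\mathcal H_0$, and conclude as in (8). ∎

Related results on feedback, for fixed message alphabets, are given by Tay [10]. Corollary 2 concerns memory of past *messages* only. A node that stores past *observations* can run the test itself and report the outcome, as noted in [5], and is not subject to this bound.
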